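# One to Four Flops per Entry: the Leading Cost of Universal Multipliers for Low-rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

- Pan, Zhao and Svadlenka showed that very cheap multipliers support low-rank approximation of an average matrix. We ask how cheap a random multiplier with $o(n)$ columns can be if it must succeed with probability $1-\delta$ on *every* $m\times n$ matrix of rank at most $r$.
- Let $\ln n\ll r\ll n/\ln^{30}n$ and $2r\le m\le n^{O(1)}$, and let $\delta$ be bounded away from 1. As $\delta$ decreases, the optimal number of flops per input entry passes through the limits 1, 2, 3 and 4. The transitions occur at $\delta=\Theta(r^2/n)$, $\delta=(r/n)^{\Theta(\ln n)}$ and $\delta=e^{-\Theta(n)}$. We find the exact constant throughout the first transition. Inside the other two it remains open.
- The lower bounds up to 3 also hold for nonlinear range-finding algorithms that do not branch on the data.
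- The matching multipliers give spectral error at most $n^2$ times the optimum. For constant $\delta$, the same flop count gives Frobenius error $1+o(1)$ times the optimum.
- For $\ln n\ll r\ll\sqrt n$ and constant $\delta$, factoring an $n\times n$ matrix of rank $r$ without branching has optimal cost $(2+o(1))n^2$ flops.

## 1 Introduction

### 1.1 The cost of a multiplier and our results in brief

A standard route to a low-rank approximation of an $m\times n$ matrix $M$ starts with the product $MB$, where $B$ is a random $n\times l$ multiplier. A Gaussian multiplier recovers the range of any matrix of rank at most $l$ with probability 1, but classical multiplication by it uses about $2l$ flops per entry of $M$.

Pan, Zhao and Svadlenka [PZS16] proved that any well-conditioned multiplier of full rank is likely to work on an *average* input. They proposed families of multipliers that cost a few flops per entry or less, and compared them by their leading constants [PZS16, Table 3.1]. Their worst-case benchmark was the algorithm of [CW13], which they count at about $2mn$ flops.

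We determine how far such constants can be reduced when the input is arbitrary. Over a wide range of ranks, the optimal constant climbs from 1 to 4 as the permitted failure probability falls to zero. Three different obstructions cause the three rises: collisions, short cycles, and small integer vectors in a kernel.

### 1.2 Definitions

- All matrices are real. We write $\mathcal R(W)$, $W^+$ and $\sigma_j(W)$ for the range, the pseudoinverse and the $j$th largest singular value of $W$. Its spectral, Frobenius and induced 1-norms are $\|W\|$, $\|W\|_F$ and $\|W\|_1$. The rank-$r$ truncated SVD of $M$ is $M_r$.
- $x_I$ is the vector $x$ with its coordinates outside $I$ set to zero.
- Limits are taken as $n\to\infty$, with $m,r,l,\delta$ depending on $n$. We write $a\ll b$ for $a/b\to0$, and put $N=mn$ and $L=\ln(1/\delta)$.
- A *linear circuit* is a fixed sequence of additions $\pm u\pm v$ and multiplications $u\mapsto au$ by real constants. Each is one flop. The signs of the outputs are free.
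- A *smooth circuit* is a fixed sequence of gates. Each gate is a $C^1$ function, on an open domain, of one or two earlier values. Only gates with two arguments are counted. An undefined gate means failure. Arithmetic circuits, with or without square roots, are examples.
- A *random circuit* is drawn independently of the input. Its cost is the largest cost of a realization. Drawing it is free.
- The *cost of a random multiplier* $B$ is the cost of a random linear circuit that computes $M\mapsto MB$. The circuit may use any factorization of $B$ and may share work between rows of $M$.

### 1.3 The basic algorithm

**Algorithm 1.1** (range finder; see [HMT11], [PZS16]).

1. Draw an $n\times l$ multiplier $B$ and compute $MB$.
2. Output an orthonormal basis $Q$ of $\mathcal R(MB)$. It defines the approximation $\tilde M=QQ^TM$.

Until Section 5 we count the flops of the first step only.

**Definition 1.1.** A random multiplier $B$ is *$(r,\delta)$-universal* if, for every $M$ of rank at most $r$, we have $\mathcal R(MB)=\mathcal R(M)$ with probability at least $1-\delta$.

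This is a minimal requirement. It follows from any guarantee $\|M-\tilde M\|\le f\sigma_{r+1}(M)$ that holds for each $M$ with probability $1-\delta$, however large the finite factor $f$ is.

### 1.4 The main theorems and their implications

We assume that, for a constant $\delta_0<1$,
$$\ln n\ll r\ll n/\ln^{30}n,\qquad 2r\le m\le n^{O(1)},\qquad 0\le\delta\le\delta_0. \tag{1.1}$$
Let $\kappa(\theta)$ be the piecewise linear function that equals $1/(1+\theta)$ at $\theta=0,1,2,\dots$, and put $\kappa(\infty)=0$. For finite $\theta$,
$$\kappa(\theta)=\max_{b=1,2,\dots}\frac{2b-\theta}{b(b+1)}. \tag{1.2}$$

**Table 1.1.** The optimal number $c$ of flops per entry.

| Case | Condition | $c$ |
|---|---|---|
| (a) | $L\ll\ln n\,\ln(n/r)$ and $\frac{2n}{r^2}\ln\frac1{1-\delta}\to\theta\in[0,\infty]$ | $1+\kappa(\theta)$ |
| (b) | $\ln n\,\ln(n/r)\ll L\ll n$ | $3$ |
| (c) | $L\gg n$, including $\delta=0$ | $4$ |

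In case (a) we have $c=1$ if $\delta\gg r^2/n$, and $c=2$ if $\delta\ll r^2/n$.

**Theorem 1.1** (lower bounds). *Assume (1.1), one of the cases of Table 1.1, and $l\ll n$.*

*(i) Every $(r,\delta)$-universal $n\times l$ multiplier costs at least $(c-o(1))mn$.*

*(ii) Suppose a random smooth circuit outputs an $m\times l$ matrix $Y$ such that, for each $M$ of rank at most $r$, $\mathcal R(Y)=\mathcal R(M)$ with probability at least $1-\delta$. Then it costs at least $(\min\{c,3\}-o(1))mn$.*

**Theorem 1.2** (matching multipliers). *Assume (1.1) and one of the cases of Table 1.1. For large $n$, each of the following is achieved by a random multiplier of cost at most $(c+o(1))mn$.*

*(i) In cases (a) and (b): $l=O(r+L)$, only additions are used, and for every $M$, with probability at least $1-\delta$,*
$$\|M-\tilde M\|\le n^2\sigma_{r+1}(M). \tag{1.3}$$

*(ii) In case (c): $l=O(r)$, the multiplier is $(r,0)$-universal, and for every $M$ the bound (1.3) holds with probability at least $1-2e^{-r}$.*

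*(iii) In case (a) with constant $\delta>0$: $l=\lceil r\ln^5n\rceil$, and for every $M$, with probability at least $1-\delta$,*
$$\|M-\tilde M\|_F\le(1+o(1))\|M-M_r\|_F .$$

Under (1.1), these theorems have three consequences for [PZS16].

1. The restriction to average inputs is necessary for its cheapest multipliers. For example, $l\ll n$ columns of an abridged Hadamard matrix of constant depth cost $o(1)$ flops per entry.
2. Its real inverse bidiagonal multipliers use $n-1$ additions per row. For $r\gg\sqrt n$, no random permutation, scaling or choice of $o(n)$ columns makes them universal.
3. The probability-one guarantee of Gaussian multipliers [PZS16, Theorem 1.3(i)] is available at four flops per entry, and at no smaller constant.

All results are asymptotic. Algorithms that branch on the data, including those that skip zero entries, are outside our model.

### 1.5 Related work and what is new

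**Upper bounds.** CountSketch uses one addition per entry and is a subspace embedding with $O(r^2/\delta)$ columns [CW13], [MM13], [NN13a]. Thus the upper bound 1 is essentially known. For $r\le n^{1-\gamma}$, the sparse embeddings of [NN13a] give a constant that depends on $\gamma$. Cheung, Kwok and Lau [CKL13] preserve exact rank with two random field elements in each row of $B$. Applied directly, this takes two additions and two multiplications per entry.

**Lower bounds.** One nonzero per row forces $\Omega(r^2)$ columns for an embedding [NN13b], [LL22]. With $O(r)$ columns and under structural assumptions, constant sparsity cannot give constant injectivity [HRT26]. The sparsity needed is about $\sqrt{\log r}$ [B+26]. These results count nonzeros in one matrix, so they do not apply to dense multipliers with fast algorithms, such as inverses of bidiagonal matrices.

**Techniques.** The closest work is in Boolean complexity. Fan, Li and Yang [FLY22] determined the complexity $2n+o(n)$ of pseudorandom functions, assuming these exist. They used paths of out-degree one for the lower bound and graphs of large girth for the construction. Chashkin [C94] used short cycles to prove a lower bound $3n-o(n)$ for an explicit Boolean linear operator. We borrow these ideas. We also use reverse differentiation [BS83], the pigeonhole proof of Siegel's lemma, the heavy and light coordinates of [CW13], and a cascade of expanders in the manner of [S96].

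To our knowledge, the sharp constants and transitions in Table 1.1 are new. So are the exact curve $1+\kappa(\theta)$ and the lower bounds for nonlinear range finding and factorization.

### 1.6 Organization of the paper

Section 2 defines the multipliers and counts their flops. Sections 3 and 4 prove Theorems 1.1 and 1.2. Section 5 treats complete factorization. The Appendix states the quoted results and proves a lemma on graphs.

## 2 Construction of the multipliers. Flop counts

Each multiplier has the form $B=(S_t\cdots S_1)^T$ with independent *stages* $S_j$. When we discuss one stage, $n$ denotes its input dimension and $k$ its output dimension. Below, $P$ is a uniformly random permutation matrix and $D$ is a diagonal matrix of independent random signs.

### 2.1 Family (i): block sums

Fix $\theta'>0$, and put $b=\lfloor\theta'\rfloor+1$ and $\alpha=\theta'-\lfloor\theta'\rfloor$. Place a fraction $\alpha$ of the $n$ positions in blocks of size $b+1$ and the rest in blocks of size $b$, leaving $O(1)$ singletons. This gives $k=\kappa(\theta')n+O(1)$ blocks and $\theta'n/2+O(1)$ pairs of positions within blocks.

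Let $H$ sum the coordinates in each block, and put $S=HPD$.

### 2.2 Family (ii): graphs of large girth

Choose an integer $\Delta$ with $4\le\Delta\le\ln^2n$. Put $k=\lceil4n/\Delta\rceil$ and $g=\lfloor\log_\Delta(k/2)\rfloor$. For large $n$,
$$\frac{\ln n}{2\ln\Delta}\le g\le\ln n .$$

The usual greedy construction gives a graph with $k$ vertices, $n$ edges, degrees at most $\Delta$, and no cycle of length at most $g$. Indeed, while there are fewer than $n$ edges, more than $k/2$ vertices have degree below $\Delta$. A ball of radius $g-1$ has at most $\Delta^g\le k/2$ vertices. Hence two vertices of degree below $\Delta$ are at distance at least $g$, and we join them.

Let $H$ be the oriented incidence matrix of this graph, and put $S=HPD$. Then $\|S\|^2\le2\Delta$.

### 2.3 Family (iii): expanders

**Lemma 2.1.** *There is a constant $c_0>0$ with the following property. Let $(d,a)$ be $(3,5)$ or $(12,5/4)$, let $\rho\ge2$, and suppose $s=\lfloor c_0n/\rho^a\rfloor\ge1$. Then some $\lceil n/\rho\rceil\times n$ zero-one matrix $H$, with $d$ ones per column, satisfies*
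$$\|Hz\|_1\ge\frac d6\|z\|_1\quad\text{whenever $z$ has at most $s$ nonzeros}. \tag{2.1}$$

*Proof.* Put $k=\lceil n/\rho\rceil$ and choose the supports of the columns independently and uniformly. For $t\le s$, let $u=\lfloor7dt/12\rfloor$. The probability that some $t$ columns meet at most $u$ rows is at most
$$\binom nt\binom ku\Big(\frac uk\Big)^{dt}\le\Big[C\rho\,(t/k)^{5d/12-1}\Big]^t\le3^{-t},$$
where $C$ is absolute and $c_0$ is small enough. The sum over $t$ is less than 1. Apply Theorem A.3 with $\epsilon=5/12$. ∎

Put $S=HD$. The *scaled* version of this stage is $S=HD\Sigma$, where $\Sigma$ is diagonal with independent entries uniform on $[1,2]$.

### 2.4 Summary of the flop counts

**Table 2.1.** Upper bounds on the cost of applying a stage to one vector.

| Family | (i) | (ii) | (iii) | (iii), scaled |
|---|---|---|---|---|
| additions | $n-k$ | $2n$ | $dn$ | $dn$ |
| multiplications | 0 | 0 | 0 | $n$ |

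## 3 Proof of Theorem 1.1

### 3.1 The Jacobian of a small circuit

Fix a smooth circuit with $N$ inputs, $w$ outputs and cost at most $T$. Delete the gates that lead to no output, and absorb one-argument gates into the edges. Attach a *terminal* node to each output. Call an input *unused* if its out-degree is zero, and let $N_0$ be the number of unused inputs.

From any other node, follow the outgoing edge as long as it is unique. This path ends at a terminal or at a node of out-degree at least 2. We call the end node the *root*. Inputs with the same root form a *class*. Let $K$ be the number of classes.

**Lemma 3.1.** *There is a list of at most $T-N+N_0+2w$ functions, from the domain of the circuit to $\mathbb R^w$, with these properties.*

*(i) Each member after the first $w$ has one or two fixed earlier members as its parents, and at every point it lies in their span.*

*(ii) Each root is assigned its own member. At every point, the Jacobian column of a used input is a multiple of the member assigned to its root.*

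*In particular,*
$$T\ge N+K-N_0-2w. \tag{3.1}$$

*Proof.* Let $J(u)$ be the derivative of the output with respect to a perturbation of node $u$. For the terminals these are the $w$ unit vectors, which start the list. By the chain rule, any other $J(u)$ is a linear combination of the vectors $J(v)$ over the edges $u\to v$. Hence $J(u)$ is a multiple of the vector of the root of $u$.

Visit the nodes in reverse order. At a node of out-degree $f\ge2$, append the $f-1$ successive partial sums that produce $J(u)$.

Let $T'\le T$ gates remain. There are at most $2T'+w$ edges, and $N-N_0+T'$ nodes have positive out-degree. So we append at most $T'+w-N+N_0$ members. ∎

### 3.2 Dependent entries force failure

Now let the input be $M$ and the output be $Y$, so that $w=ml\ll N$. Call a set of entries of $M$ *dependent* if its Jacobian columns are linearly dependent at every point of the domain. An unused entry is dependent, and so is any pair of entries in one class.

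**Lemma 3.2.** *Suppose a set $J$ of at most $r$ columns contains a dependent set of at most $r$ entries. Then the circuit fails for almost every $M$ supported on the columns $J$.*

*Proof.* Let $Z$ be the $m\times|J|$ submatrix of $M$ on these columns. Work on the open set where the circuit is defined and all maximal minors of $Z$ are nonzero. Let $\Pi(Z)$ be the orthogonal projector onto $\mathcal R(Z)$.

The $C^1$ function $\Phi=(I-\Pi)Y$ vanishes wherever the circuit succeeds. The derivative of a $C^1$ function vanishes almost everywhere on its zero set. So if success has positive measure, there is a successful $Z$ at which $d\Phi=0$.

At this point choose a direction $\dot Z\ne0$, supported on the dependent set, with $\dot Y=0$. Then $0=\dot\Phi=-\dot\Pi Y$. Since $\mathcal R(Y)=\mathcal R(Z)$, we get $\dot\Pi Z=0$. Differentiating $\Pi Z=Z$ now gives $(I-\Pi)\dot Z=0$.

Thus a nonzero column of $\dot Z$ lies in $\mathcal R(Z)$. It has at least $m-r\ge|J|$ zero entries, which contradicts the assumption on the minors. ∎

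### 3.3 Case (a): collisions

Put each column in $J$ independently with probability $p$. Since $r\gg\ln n$, we can choose $p=(1-o(1))r/n$ so that $\Pr\{|J|>r\}\le n^{-2}$. If $|J|\le r$, let $M$ be Gaussian on $J$ and zero elsewhere. Otherwise let $M=0$. Fix a realization of the circuit that fails with probability at most $\delta$ on this distribution.

Call a column *bad* if it contains an unused entry or two entries of one class. Let $\Gamma$ be the graph that joins two distinct columns when some class meets both. By Lemma 3.2,
$$\Pr\{J\text{ contains no bad column and no edge of }\Gamma\}\ge1-\delta-n^{-2}=:e^{-\lambda}. \tag{3.2}$$
Here $\lambda=O(1)$ and $2n\lambda/r^2\to\theta$.

By (3.2) there are at most $\lambda/p=o(n)$ bad columns. Hence $N_0=o(N)$, and (3.1) gives
$$T\ge N+K-o(N). \tag{3.3}$$
This settles $\theta=\infty$, so let $\theta$ be finite.

Choose integers $D_0\to\infty$ with $D_0p\to0$. Let $\Gamma'$ be an edge-maximal subgraph of $\Gamma$ with degrees $d_j\le D_0$, and let it have $e$ edges. Theorem A.1 and (3.2) give $ep^2(1-D_0p)\le\lambda$, so
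$$2e\le(\theta+o(1))n .$$
At most $2e/D_0=o(n)$ columns have $d_j=D_0$. Delete them and the bad columns, and call the remaining set $W$.

By maximality, every edge of $\Gamma$ inside $W$ belongs to $\Gamma'$. Therefore the class of an entry in a column $j\in W$ has at most $1+d_j$ entries in the columns $W$. Consequently
$$K\ge m\sum_{j\in W}\frac1{1+d_j}.$$

For integers $d\ge0$ and $b\ge1$, the inequality $(d-b)(d-b+1)\ge0$ is equivalent to
$$\frac1{1+d}\ge\frac{2b-d}{b(b+1)}.$$
Thus $K\ge m(2b|W|-2e)/(b(b+1))$. By (1.2), $K\ge(\kappa(\theta)-o(1))N$. Together with (3.3), this proves both parts of the theorem in case (a).

### 3.4 Case (b): short cycles

**Lemma 3.3.** *Fix $0<\epsilon<1$. If $T\le(3-2\epsilon)N$ and $2w\le\epsilon N$, then there is a dependent set of $O(\epsilon^{-1}\ln N)$ entries.*

*Proof.* We may assume that $N_0=0$ and that all classes are singletons. In the list of Lemma 3.1, *mark* the $N$ members assigned to the inputs. The number $\nu$ of unmarked members is at most $(1-\epsilon)N$.

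At least $N-w\ge(1+\epsilon/2)\nu$ marked members have parents. If one of them has only marked parents, we have a dependent set of size at most 3. Otherwise, regard each of them as an edge joining its unmarked parents. The edge is a loop if there is only one such parent.

By Lemma A.4, this multigraph has a set $E$ of $O(\epsilon^{-1}\ln N)$ edges that touches a set $X$ of fewer than $|E|$ vertices. Let $E'$ consist of the marked parents of members of $E$. By induction along the list, at every point all members of $E\cup E'$ lie in the span of $X\cup(E'\setminus E)$. The latter set is smaller than $E\cup E'$. So the at most $3|E|$ entries that correspond to $E\cup E'$ are dependent. ∎

Let $J$ be a uniformly random set of $r$ columns, and let $M$ be Gaussian on $J$ and zero elsewhere. The dependent set has size $s=O(\epsilon^{-1}\ln n)\le r/2$. So $J$ contains its columns with probability at least $(r/2n)^s$.

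By Lemma 3.2, every circuit of cost at most $(3-2\epsilon)N$ fails on this distribution with probability at least
$$\exp\big(-O(\epsilon^{-1}\ln n\,\ln(n/r))\big). \tag{3.4}$$
In cases (b) and (c) this exceeds $2\delta$ for large $n$. Part (ii) follows, and so does part (i) in case (b).

### 3.5 Case (c): integer vectors in the kernel

**Lemma 3.4.** *Let a linear circuit compute $MB$ with $A\le4N$ additions and at most $(1-2\epsilon)N$ multiplications, and let $ml\le\epsilon N$. Put $h=\lceil3^{5/\epsilon}\rceil$. Then $z^TB=0$ for some nonzero $z\in\{-h,\dots,h\}^n$.*

*Proof.* Take the inputs and the results of the additions as $N+A$ unknowns, and set the result of every multiplication to zero. Impose the equation of each addition. Also require every argument of a multiplication, and every output, to vanish. Any solution is a valid run of the circuit with output zero.

There are at most $A+(1-\epsilon)N\le5N$ equations. Each is an integer linear form whose coefficients have absolute sum at most 3. On $\{0,\dots,h\}^{N+A}$, the forms together take at most
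$$3^{5N}(h+1)^{A+(1-\epsilon)N}<(h+1)^{N+A}$$
values. So two points have the same image, and their difference is a nonzero solution.

The input part $Z$ of this solution is nonzero, because it determines the other unknowns. We have $ZB=0$. Take a nonzero row of $Z$. ∎

Such a circuit fails with probability at least $(2h+1)^{-n}$ on the input $M=e_1z^T$, with $z$ uniform in $\{-h,\dots,h\}^n$. In case (c) this exceeds $2\delta$ for large $n$.

Now suppose a multiplier costs at most $(4-4\epsilon)N$. Each realization has at most $(3-2\epsilon)N$ additions or at most $(1-2\epsilon)N$ multiplications. One of these alternatives has probability at least $1/2$. By (3.4) or Lemma 3.4, some input then causes failure with probability greater than $\delta$. This completes the proof of Theorem 1.1. ∎

## 4 Proof of Theorem 1.2

Throughout this section $V$ is a fixed $n\times r$ matrix with orthonormal columns and rows $v_i^T$. All estimates are uniform in $V$.

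### 4.1 A basic step

Put $S=B^T$ and $\phi(S,V)=\|S\|/\sigma_r(SV)$. For a product of stages, $\phi$ is at most the product of its values for the stages, each taken on the current image of $\mathcal R(V)$.

Let $V$ hold $r$ leading right singular vectors of $M$, and put $E=M-M_r$. If $SV$ has rank $r$, then
$$M-MB(V^TB)^+V^T=E-EB(V^TB)^+V^T .$$
Since $EV=0$, we obtain the familiar bounds (compare [HMT11, Theorem 9.1])
$$\|M-\tilde M\|\le(1+\phi(S,V))\|E\|,\qquad \|M-\tilde M\|_F^2\le\|E\|_F^2+\|(SV)^+SE^T\|_F^2. \tag{4.1}$$

### 4.2 Light coordinates

Put $\mu=\ln^{-11}n$. Call an index $i$ *heavy* if $\|v_i\|^2>\mu$, and *light* otherwise. The set $I$ of heavy indices has size $h\le r\ln^{11}n$.

**Lemma 4.1.** *Let $r\le n/\ln^{30}n$, let $n$ be large, and let $S$ belong to family (i) or (ii). With probability at least $1-\exp(-\frac12\ln^2n)$, every unit vector $x\in\mathcal R(V)$ satisfies*
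$$\|Sx\|^2\ge\|Sx_I\|^2+\|x_{I^c}\|^2-O(\ln^{-5/2}n).$$

*Proof.* The diagonal entries of $S^TS$ are at least 1. Its off-diagonal part $G$ has entries $0,\pm1$, with at most $\Delta_0=2\ln^2n$ nonzeros per row. Call $i$ and $j$ adjacent if $G_{ij}\ne0$. We must bound $x_I^TGx_{I^c}$ and $x_{I^c}^TGx_{I^c}$.

For the first term, condition on the positions of the heavy indices. The light indices adjacent to a heavy one form a uniformly random subset $F$ of $I^c$, of a fixed size at most $\Delta_0h$. The mean of $\sum_{i\in F}v_iv_i^T$ has norm at most $\Delta_0h/(n-h)=O(\ln^{-17}n)$. By Theorem A.2(ii), the sum has norm at most $\ln^{-9}n$, except with probability $re^{-\ln^2n}$. Then
$$|x_I^TGx_{I^c}|\le\|G\|\,\|x_F\|\le\Delta_0\ln^{-9/2}n .$$

For the second term, condition on $P$. Split the adjacent pairs of light indices into at most $2\Delta_0$ matchings. Within one matching, the entries $G_{ij}$ are independent random signs, and
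$$\sum_{\{i,j\}}(v_iv_j^T+v_jv_i^T)^2\preceq2\mu\sum_iv_iv_i^T=2\mu I_r .$$
By Theorem A.2(i), the sum $\sum_{\{i,j\}}G_{ij}(v_iv_j^T+v_jv_i^T)$ has norm at most $2\ln^{-9/2}n$, except with probability $2re^{-\ln^2n}$. Add the bounds over the matchings. ∎

### 4.3 Block sums: the sharp failure probability

The next lemma shows that, to first order, no subspace is worse for family (i) than a coordinate subspace.

**Lemma 4.2.** *Assume (1.1), and fix $\theta'>0$ and $0<\eta<1/2$. There is a constant $\gamma>0$ such that a stage of family (i) satisfies*
$$\Pr\{\sigma_r(SV)<\gamma\}\le1-\exp\Big(-\frac{(1+o(1))\,\theta'r^2}{2(1-\eta)^2n}\Big)+o(r^2/n).$$

*Proof.* Put $\Pi=VV^T$ and $U=\{i:\Pi_{ii}>1-\eta\}$, so that $|U|\le r/(1-\eta)$. Let $C$ be the set of heavy indices that share a block with another heavy index. Put $a=(1+\sqrt{b+1})/\eta$. We use the event of Lemma 4.1 and two further events.

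*First event: no two indices of $U$ share a block.* Select positions independently with probability $p=(1+o(1))r/((1-\eta)n)$. We can choose $p$ so that at least $|U|$ positions are selected, except with probability $n^{-2}$. Outside that exception, the selection can be coupled to contain the positions of $U$. By Theorem A.1, the first event has probability at least
$$(1-p^2)^{\theta'n/2+O(1)}-n^{-2}.$$

*Second event: the off-diagonal part of the principal submatrix $\Pi_{CC}$ has norm at most $1/(2a)$.* If two given heavy indices lie in $C$, they either share a block or have heavy partners in two different blocks. This has probability $O(1/n+h^2/n^2)$. Since $\sum_{i,j}\Pi_{ij}^2=r$, the off-diagonal part has expected squared Frobenius norm
$$O(r/n+rh^2/n^2)=o(r^2/n).$$
By Markov's inequality, the second event fails with probability $o(r^2/n)$.

Suppose all three events hold, and let $x\in\mathcal R(V)$ be a unit vector. Put
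$$t^2=\|Sx_I\|^2+\|x_{I^c}\|^2=\|Sx_C\|^2+\|x_{C^c}\|^2 .$$
Restricting the equation $x=\Pi x$ to $C\setminus U$ gives
$$\|x_{C\setminus U}\|\le(1-\eta)\|x_{C\setminus U}\|+\frac1{2a}+t .$$
By the first event,
$$\|x_{C\cap U}\|=\|Sx_{C\cap U}\|\le t+\sqrt{b+1}\,\|x_{C\setminus U}\| .$$
Therefore
$$1\le\|x_{C^c}\|+\|x_{C\cap U}\|+\|x_{C\setminus U}\|\le2t+a\Big(\frac1{2a}+t\Big).$$
So $t\ge1/(2a+4)$, and Lemma 4.1 finishes the proof. ∎

### 4.4 Graphs of large girth

**Lemma 4.3.** *Let $r\le n/\ln^{30}n$ and let $n$ be large. A stage of family (ii) satisfies $\sigma_r(SV)\ge1/(\sqrt2\ln n)$, and hence $\phi(S,V)\le2\ln^2n$, except with probability*
$$2\exp\Big(-\frac{\ln n\,\ln(n/r)}{8\ln\Delta}\Big).$$

*Proof.* The heavy indices occupy a uniformly random set of $h$ edges. A connected subgraph with $g$ edges is traced by a walk of length $2g$, so there are at most $n\Delta^{2g}$ such subgraphs. We have $\Delta^2h/n\le\sqrt{r/n}$ and $\ln(n/r)\ge15\ln\Delta$. Hence the probability that one of these subgraphs consists of heavy edges is at most
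$$n(\Delta^2h/n)^g\le n(r/n)^{g/2}\le\exp\Big(-\frac{\ln n\,\ln(n/r)}{8\ln\Delta}\Big).$$

Otherwise the heavy edges form a forest whose trees have at most $g$ vertices. For a vector $z$ supported on one tree, each coordinate $z_e$ is, up to sign, the sum of the entries of $Hz$ on one side of $e$. Thus $\|z\|\le g\|Hz\|$.

It follows that $\|Sx_I\|\ge\|x_I\|/\ln n$. Apply Lemma 4.1. ∎

### 4.5 Expanders and their cascade

Say that an $l\times n$ matrix $S\neq0$ has *1-distortion* at most $q$ on $V$ if $\|S\|_1\|x\|_1\le q\|Sx\|_1$ for all $x\in\mathcal R(V)$. Such bounds multiply under composition. Comparing the 1-norm with the Euclidean norm gives
$$\phi(S,V)\le q\sqrt{nl}. \tag{4.2}$$

**Lemma 4.4.** *A stage of family (iii), scaled or not, has 1-distortion at most $1344\,n/s$ on $V$, except with probability $(2016\,n/s)^re^{-s/8}$. If it is scaled and $r\le s$, then $SV$ has rank $r$ with probability 1.*

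*Proof.* First let $S=HD$. Fix $x$ with $\|x\|_1=1$, and let $F$ index its $s$ largest coordinates in absolute value. If $\|x_{F^c}\|_1\le1/14$, then (2.1) gives $\|Sx\|_1\ge d/12$.

Otherwise $|x_i|\ge1/(14n)$ on $F$. Condition on the signs outside $F$. By (2.1), two sign patterns on $F$ that differ in at least $s/4$ places give images at distance at least $ds/(168n)$ in the 1-norm.

Put $\beta=s/(672n)$. The patterns with $\|Sx\|_1<2d\beta$ therefore lie in one Hamming ball of radius $s/4$. By Hoeffding's inequality, this ball has probability at most $e^{-s/8}$.

The unit sphere of $\mathcal R(V)$ in the 1-norm has a $\beta$-net of size at most $(3/\beta)^r$. Since $\|S\|_1=d$, a union bound gives $\|Sx\|_1\ge d\beta$ on the whole sphere, with the stated probability. For the scaled stage, apply this result to $\mathcal R(\Sigma V)$. This loses a factor of at most 2.

Finally, any $r\le s$ columns of $H$ are independent. So $HD\Sigma V$ has rank $r$ when $\Sigma$ is the zero-one diagonal matrix that selects $r$ independent rows of $V$. Hence some $r\times r$ minor is a nonzero polynomial in the entries of $\Sigma$, and it vanishes with probability 0. ∎

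**Lemma 4.5** (cascade). *For $t\ge r$, there is a product of stages of family (iii) with $l=O(t)$ rows and cost $O(n)$ per vector. It has 1-distortion at most $(n/l)^{4/3}$ on $V$, except with probability $e^{-t}$. The stages can all be scaled, in which case the product preserves the rank of $V$ with probability 1.*

*Proof.* Use $d=12$ and a constant $\rho\ge4$ so large that $2688\rho^{5/4}/c_0\le(\rho/2)^{4/3}$. Apply stages while the current dimension $n'$ is at least $C_1t$, where $C_1$ is a sufficiently large constant.

Each stage reduces the dimension by a factor of at least $\rho/2$ and has $s\ge r$. By Lemma 4.4, its 1-distortion is at most $(\rho/2)^{4/3}$, except with probability $e^{-c_1n'}$. Here $c_1>0$ depends only on $\rho$. Multiply the distortions, and sum the costs and failure probabilities over the geometrically decreasing dimensions. ∎

### 4.6 Completion of the proof

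We apply the stages to each row of $M$ separately.

**Part (i), case (a).** First let $\theta>0$. Fix $0<\theta'<\theta$, and choose $\eta$ with $\theta'/(1-\eta)^2<\theta$. Apply a stage of family (i), then one of family (ii), then the unscaled cascade with $t=r+L$.

Since $\theta>0$, we have $r^2/n=O(\delta)$. By Lemma 4.2, the first stage fails with probability at most $1-(1-\delta)^\xi+o(\delta)$ for a constant $\xi<1$. Because $\delta\le\delta_0$, this is at most $\xi'\delta$ for a constant $\xi'<1$.

Let $\Delta\to\infty$ so slowly that $\ln n\,\ln(n/r)/\ln\Delta\gg L+1$. Then the second stage fails with probability $o(\delta)$. The cascade fails with probability at most $\delta e^{-r}$. So the total is at most $\delta$.

When all stages succeed, (4.2) gives $\phi=O(n^{11/6}\ln^2n)$, and (4.1) yields (1.3). With $k=\kappa(\theta')n+O(1)$, the cost per row is at most
$$(n-k)+2k+O(k/\Delta)=(1+\kappa(\theta')+o(1))n .$$
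Now let $\theta'\to\theta$ sufficiently slowly. If $\theta=0$, omit the first stage. The cost per row is then $(2+o(1))n$.

**Part (i), case (b).** Put $t=r+L$, so that $t\ll n$. Start with a stage of family (iii) with $d=3$. Let its ratio $\rho\le\ln n$ tend to infinity so slowly that the failure probability in Lemma 4.4 is at most $e^{-t}$. Follow it with the unscaled cascade.

The cost per row is $3n+O(n/\rho)$, and the failure probability is at most $2e^{-t}\le\delta$. The 1-distortion is $O(\rho^5(n/l)^{4/3})$. So (4.2) and (4.1) give (1.3).

**Part (ii).** Use the preceding construction with $t=r$ and with all stages scaled. The cost per row is $(4+o(1))n$, and rank is preserved with probability 1.

**Part (iii).** Modify the construction for case (a) in two ways. Give the graph stage its largest permitted value of $\Delta$. Replace the cascade by a subsampled randomized Hadamard transform with $l=\lceil r\ln^5n\rceil$ rows, padding its input with zeros. This transform acts in dimension $O(n/\ln^2n)$, so it costs $o(n)$ flops per row.

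Normalize the stages to have unit columns, which does not change $\mathcal R(MB)$. By Lemmas 4.2 and 4.3 and Theorem A.2(iii), their product satisfies $\sigma_r(SV)=\Omega(1/\ln n)$, except with probability $\xi'\delta+o(1)$.

Each stage $S_j$ begins with independent random signs. The off-diagonal entries of $S_j^TS_j$ have second moments $O(1/n)$ for the block stage, $O(\Delta/n)$ for the graph stage, and at most $1/l$ for the Hadamard stage. All three are $O(1/l)$. Averaging over the signs therefore gives, for fixed $X$ and $Y$,
$$\mathbb E\|X^T(S_j^TS_j-I)Y\|_F^2=O(1/l)\|X\|_F^2\|Y\|_F^2,\qquad\mathbb E\|S_jX\|_F^2=\|X\|_F^2 .$$

Telescope over the stages, using $V^TE^T=0$ and the Cauchy–Schwarz inequality. We obtain
$$\mathbb E\|V^TS^TSE^T\|_F=O(\sqrt{r/l})\,\|E\|_F=O(\ln^{-5/2}n)\,\|E\|_F .$$
Hence, outside a further event of probability $o(1)$,
$$\|(SV)^+SE^T\|_F\le\sigma_r(SV)^{-2}\|V^TS^TSE^T\|_F=o(1)\,\|E\|_F .$$
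Apply (4.1). ∎

**Remark 4.1.** The assumption $r\gg\ln n$ cannot simply be dropped from Theorem 1.1. If $r\ll\ln n$, family (ii) allows $\Delta\to\infty$ with $g\ge r$. Then any $r$ columns of $H$ are independent. As in Lemma 4.4, $(H\Sigma)^T$ is $(r,0)$-universal, and it costs only three flops per entry.

## 5 Conclusions: extension to complete factorization

For $r\ll\sqrt n$ and constant $\delta$, one flop per entry is enough to find the range. We now show that finding both factors takes two. In this range of ranks, the count of about two flops per entry that [PZS16] quotes for [CW13] therefore cannot be improved without branching.

**Theorem 5.1.** *Let $\ln n\ll r\ll\sqrt n$ and $r\le l\ll n$, and fix $0<\delta<1$. Consider random circuits over $+,-,\times,\div$ and real constants that output an $n\times l$ matrix $X$ and an $l\times n$ matrix $Y$. Require that, for each $n\times n$ matrix $M$ of rank $r$, $XY=M$ with probability at least $1-\delta$. The least number of flops of such a circuit is $(2+o(1))n^2$.*

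*Proof. Upper bound.* Take independent multipliers $B$ and $B'$ from Theorem 1.2(i), each with failure probability $\delta/2$. Here $c=1$. Multiply each on the right by an independent Gaussian matrix with $r$ columns, obtaining $\Omega$ and $\Omega'$.

Suppose $MB$ and $B'^TM$ have rank $r$. Then so does $B'^TMB$, and almost surely all leading principal minors of $\Omega'^TM\Omega$ are nonzero. In that case
$$M=(M\Omega)\cdot(\Omega'^TM\Omega)^{-1}\Omega'^TM .$$
The products $MB$ and $B'^TM$ cost $(2+o(1))n^2$ flops together. The remaining work, including elimination without pivoting, costs $O(nr^2)=o(n^2)$. Pad the factors with zeros if $l>r$.

*Lower bound.* Use Section 3.1 with $N=n^2$ and $w=2nl$. Call a set of $r$ entries *good* if the circuit succeeds on a subset of positive measure of the corresponding coordinate subspace.

Suppose a good set meets $j\le r$ classes. Set all inputs outside these classes to zero. The inputs in these classes affect the output only through their $j$ roots. Replace the values of those roots by indeterminates, and evaluate all nodes that have other roots. No denominator vanishes identically, since the circuit is defined at some input of this form.

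Thus $XY$ is a rational function of $j$ variables, and this function depends only on the chosen classes. Over $\mathbb C$, the Zariski closure of its image is irreducible and has dimension at most $j$. The closure contains the $r$-dimensional coordinate subspace of the good set. So $j=r$, and the closure equals that subspace.

Hence a good set meets $r$ different classes, and these classes determine it. There are at most $\binom Kr$ good sets.

Fill a uniformly random set of $r$ entries with Gaussian values. The resulting matrix has rank $r$ with probability $1-O(r^2/n)$. So some realization of the circuit satisfies
$$1-\delta-o(1)\le\binom Kr\Big/\binom Nr\le(K/N)^r .$$
Therefore $K=(1-o(1))N$, and $N_0\le N-K=o(N)$. Now (3.1) gives $T\ge(2-o(1))N$. ∎

Three questions remain open. We do not know the constant when $L=\Theta(\ln n\,\ln(n/r))$, where it lies between 2 and 3. We do not know it when $L=\Theta(n)$, where it lies between 3 and 4. We also do not know whether a nonlinear arithmetic circuit can beat the constant 4 in case (c).

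## Appendix: Auxiliary results

**Theorem A.1** (Harris and Janson inequalities; see [AS16]). *Let a graph have $e$ edges and degrees at most $D_0$. Select its vertices independently with probability $p$. The probability that no edge has both ends selected is at least $(1-p^2)^e$ and at most $\exp(-ep^2(1-D_0p))$.*

**Theorem A.2** ([T12] for (i); [T11] for (ii) and (iii)).

*(i) Let $A_i$ be symmetric $r\times r$ matrices with $\|\sum A_i^2\|\le v$, and let $\epsilon_i$ be independent random signs. Then*
$$\Pr\Big\{\Big\|\sum\epsilon_iA_i\Big\|\ge t\Big\}\le2r\exp(-t^2/(2v)).$$

*(ii) Consider a finite family of positive semidefinite $r\times r$ matrices of norm at most $\mu$. Let $W$ be the sum of a uniform sample of fixed size, drawn without replacement. If $\|\mathbb EW\|\le a\le t$, then*
$$\Pr\{\|W\|\ge t\}\le r(ea/t)^{t/\mu}.$$

*(iii) Let $S$ be an $l\times n$ subsampled randomized Hadamard transform with unit columns, where*
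$$4\big(\sqrt r+\sqrt{8\ln(rn)}\big)^2\ln r\le l\le n .$$
*For each $n\times r$ matrix $V$ with orthonormal columns, $\sigma_r(SV)\ge0.4$ except with probability $O(1/r)$.*

**Theorem A.3** ([BGIKS08]). *Let $H$ be a zero-one matrix with $d$ ones per column. Suppose that, for all $t\le s$, any $t$ columns meet at least $(1-\epsilon)dt$ rows. Then $\|Hz\|_1\ge(1-2\epsilon)d\|z\|_1$ for every $z$ with at most $s$ nonzeros.*

The last lemma is a standard bound of Moore type. We prove it because we need it with loops and multiple edges.

**Lemma A.4.** *Let $0<\epsilon\le1$. A multigraph with $\nu\ge1$ vertices and at least $(1+\epsilon)\nu$ edges has a subgraph with $O(\epsilon^{-1}\ln(2\nu))$ edges and more edges than vertices.*

*Proof.* Pass to a nonempty subgraph with the fewest vertices whose ratio of edges to vertices is at least $1+\epsilon$. It has no vertex of degree at most 1, no component that is a cycle, and no path with at least $1/\epsilon$ inner vertices all of degree 2. Deleting any of these would preserve the bound on the ratio.

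Suppress the vertices of degree 2. The resulting multigraph has minimum degree at least 3, and each of its edges represents at most $1+1/\epsilon$ original edges.

Take a breadth-first search tree, and put $R=\lfloor\log_2\nu\rfloor+1$. Let $n_i$ count the vertices at depth $i$, and let $d_i$ count the ends of non-tree edges at that depth. Then $n_1\ge3-d_0$, and $n_{i+1}\ge2n_i-d_i$ for $i\ge1$. If $d_0+\dots+d_R\le2$, these inequalities give $n_{R+1}\ge2^R>\nu$, which is impossible.

So two non-tree edges meet vertices of depth at most $R$. Together with the tree paths from their ends to the starting vertex, they form a subgraph with at most $4R+6$ edges and more edges than vertices. Restore the suppressed vertices. ∎
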